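\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Critical gains of pointwise Luenberger-like observers\\ for a spatial anthracnose model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The anthracnose observer of Fotsa Mbogne, Houpa Danga and B\'ekoll\'e corrects its estimate at each point from the data at that point. We study how fast such observers can converge when exact data are available only on an open patch. For time-independent coefficients, no choice of their gains beats the principal Dirichlet eigenvalue $\lambda_*$ of the unobserved region. We then apply pointwise corrections at discrete times, with gains in $[0,\kappa]$. For every sufficiently small patch, the best exponential rate is exactly $\lambda_*$ if $\kappa\le2$, and it is infinite if $\kappa>2$. The second statement holds for every patch, and also for time-periodic coefficients with a sufficiently regular diffusion matrix. For a smooth patch with connected complement, the critical gain equals $1$ if the principal eigenvalue of the patch is less than $\lambda_*$, and it exceeds $1$ if that eigenvalue is greater than $\lambda_*$. For a homogeneous cylinder observed from one end, we compute the best rate for every gain bound and every length of the patch.
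\end{abstract}

\section{Introduction}

Coffee anthracnose is a fungal disease of the berries. Its progress is described in \cite{model} by an inhibition rate $\theta$, which satisfies in a domain $U\subset\R^3$
\begin{align}
\partial_t\theta&=\alpha(t,x)(1-w(t,x)\theta)+\dv(A(t,x)\nabla\theta)&&\text{in }\R_+^*\times U,\label{model1}\\
\langle A\nabla\theta,n\rangle&=0&&\text{on }\R_+^*\times\partial U.\label{model2}
\end{align}
Here $\alpha$ accounts for the climate, $w$ for the fungicide and $A$ for the spread of the disease. The measured quantities are the berry volume $v$ and the rot proportion $\rho\in[0,1]$. In \cite{source} the latter obeys $\partial_t\rho=\overline\gamma(t,x,\theta,v,\rho)(1-\rho)$, with $\overline\gamma$ increasing in $\theta$, and $\theta$ is estimated by
\begin{equation}\label{oldobs}
\partial_t\widehat\theta=\alpha(1-w\widehat\theta)+\dv(A\nabla\widehat\theta)+K_1(t,x)\Phi_1+K_2(t,x)\Phi_2
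\end{equation}
with the boundary condition \eqref{model2}. The gains $K_1,K_2$ are nonnegative and locally bounded. The residuals vanish unless $0<\widehat\theta<1$, and in that case\footnote{The truncation of $\Phi_1$ is the one of \cite[Section 3.1]{source}. The formula printed in Section 4.1 there compares $v$ with $\widehat\theta$ instead of $\widehat v$, which we take to be a misprint.}
\[
\Phi_1=(1-v/\widehat v)_+(1+\varepsilon-\widehat\theta),\qquad
\Phi_2=\partial_t\rho-\overline\gamma(t,x,\widehat\theta,v,\rho)(1-\rho),
\]
where $\widehat v$ is an estimated volume and $\varepsilon\ge0$. This observer is \emph{pointwise}: the correction at $x$ uses only data at $x$. The convergence theorem of \cite[Section 4.1]{source} allows gains supported in a part of $U$. Our aim is to find how far the rate can be improved when the corrections remain pointwise and are confined to an open patch $\omega\subset U$.

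For the law $\overline\gamma=(\gamma_1\theta-\gamma_2\rho)v$ proposed in \cite{source}, the second residual is $\gamma_1v(1-\rho)(\theta-\widehat\theta)$. Wherever $\gamma_1v(1-\rho)>0$, the data therefore give $\theta-\widehat\theta$. If the restriction $0<\widehat\theta<1$ is dropped, an explicit Euler step of length $\Delta t$ on the term $K_2\Phi_2$ adds $k(\theta-\widehat\theta)$ to the estimate, where $k=\Delta t\,K_2\gamma_1v(1-\rho)$. The simulations of \cite{source} keep $\Delta t\,K_2\le1/10$ for numerical stability. We allow longer steps, and assume that $\theta$ is available on $\omega$ at the times when they are taken.

\begin{definition}
A \emph{schedule} is a sequence of times $0<t_1<t_2<\cdots$, finite or tending to infinity, together with real gains $k_j\in L^\infty(U)$ vanishing outside $\omega$. It is a \emph{$\kappa$-schedule} if $0\le k_j\le\kappa$ for all $j$. Its observer solves \eqref{model1}--\eqref{model2} between the times $t_j$, and
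\begin{equation}\label{newobs}
\widehat\theta(t_j,x)=\widehat\theta(t_j^-,x)+k_j(x)\big(\theta(t_j,x)-\widehat\theta(t_j^-,x)\big).
\end{equation}
Let $E(t)$ be the linear operator on $L^2(U)$ that maps the initial error $\theta-\widehat\theta$ to the error at time $t$. For $\kappa>0$, the \emph{best rate} is
\[
\Lambda(\kappa)=\sup\Big\{\lambda:\ \sup_{t\ge0}e^{\lambda t}\|E(t)\|<\infty\text{ for some $\kappa$-schedule}\Big\}.
\]
The \emph{critical gain} is $\kappa_c=\inf\{\kappa:\Lambda(\kappa)=\infty\}$.
\end{definition}

A schedule may depend on the coefficients, but the same schedule must serve all initial states. The gain $1$ replaces the estimate by the measurement, and the gain $2$ reverses the sign of the error.

Suppose that the coefficients do not depend on time. Let $\lambda_*$ and $\lambda(\omega)$ be the principal eigenvalues of $-\dv(A\nabla)+\alpha w$ on $U\setminus\omega$ and on $\omega$, with a Dirichlet condition on the interface. Under the assumptions of Section \ref{sec2}, we show that the rate of \eqref{oldobs} with gains supported in $\omega$ is at most $\lambda_*$, and we prove the following statements.
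\begin{enumerate}
\item[(a)] For every patch, $\Lambda(\kappa)=\lambda_*$ if $\kappa\le1$, and $\Lambda(\kappa)=\infty$ if $\kappa>2$.
\item[(b)] For every patch of small diameter, $\Lambda(2)=\lambda_*$. The best rate thus jumps from $\lambda_*$ to infinity at $\kappa_c=2$.
\item[(c)] Let the patch be smooth, with connected complement. If $\lambda(\omega)<\lambda_*$, then $\kappa_c=1$. If $\lambda(\omega)>\lambda_*$, then $\Lambda(\kappa)=\lambda_*$ for some $\kappa>1$.
\item[(d)] In a homogeneous cylinder observed from one end, $\kappa_c=2$ if at most half of the cylinder is observed, and $\kappa_c=1$ otherwise.
\end{enumerate}

The role of the Dirichlet eigenvalue of $U\setminus\omega$ is known for proportional feedback \cite{BLT} and for stabilization with nonnegative states \cite{AA}. Our bound for \eqref{oldobs} and the first half of (a) adapt this classical argument. Arbitrary rates from a small patch are known for feedback built from eigenfunctions, in continuous time (see \cite{Xiang}) and at discrete times. The closest result is that of Phung, Wang and Xu \cite{PWX}. They treat time-independent coefficients with impulses given by a finite-rank integral operator, and they estimate the cost. Theorem \ref{two} shows that two multiplications can replace this operator when one observes and acts on the same patch. It also covers time-dependent coefficients, though without a cost estimate. In multiplicative controllability, as in \cite{FK}, the control is chosen for a given initial state. To our knowledge, the second half of (a) and the statements (b)--(d) are new, even for the heat equation.

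Several ideas come from other subjects. Passing information between stations through the plant itself, with time-varying gains, belongs to decentralized control \cite{AM}. Acceleration by individually unstable steps is familiar from Richardson's iteration \cite{Young}. Invariant quadratic cones are used for inertial manifolds \cite{MS}, and the reflection argument is a form of polarization \cite{BT}.

Section \ref{sec2} states the assumptions and the basic properties of the error. In Section \ref{sec3} we design observers with gains above $2$ for the seasonal model, whose coefficients depend on time. Section \ref{sec4} deals with the stationary model. We prove the lower bounds in Subsection \ref{sec41}, design observers for large patches in Subsection \ref{sec42}, and evaluate two geometries in Subsection \ref{sec43}. Section \ref{sec5} concludes.

\section{Modelling of the estimation error}\label{sec2}

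Throughout, $U\subset\R^3$ is a bounded connected Lipschitz domain, $\omega\subset U$ is open and nonempty, and $G=U\setminus\omega$ has nonempty interior. We set $c=\alpha w$. From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(U)$, and we write $f=f_+-f_-$. A bounded function is identified with the operator of multiplication by it.

\subsection{Well-posedness for the seasonal model}

\begin{assumption}\label{A1}
The function $c$ is bounded, measurable and nonnegative. The matrix $A$ is symmetric, bounded and uniformly elliptic, and $|A(t,x)-A(s,y)|\le C(|x-y|+|t-s|^{1/2})$.
\end{assumption}

This requires more time regularity of $A$ than \cite{source}, but no common basis of eigenfunctions. Let $S(t,s)$ be the propagator of $\partial_tz=\dv(A\nabla z)-cz$ with the boundary condition \eqref{model2}. We quote the following facts.

\begin{proposition}\label{facts}
Under Assumption \ref{A1}, the following statements hold.
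\begin{enumerate}
\item[(i)] The operators $S(t,s)$ are positivity preserving contractions of $L^2(U)$. They are strongly continuous on $\{0\le s\le t\}$ and compact for $s<t$. Weak solutions of the equation and of its adjoint satisfy the interior H\"older estimate and Harnack's inequality.
\item[(ii)] For $\tau=t-s\in(0,1]$, the operator $S(t,s)$ has a continuous kernel, and
\[
p(t,x;s,y)\le C\tau^{-3/2}e^{-|x-y|^2/(C\tau)}\qquad(x,y\in U).
\]
If $\overline B(x_0,2R)\subset U$, then, with $C$ depending also on $R$,
\[
p(t,x;s,y)\ge C^{-1}\tau^{-3/2}e^{-C|x-y|^2/\tau}\qquad(x,y\in B(x_0,R)).
\]
\item[(iii)] If $s<t$ and $S(t,s)f$ vanishes on a nonempty open subset of $U$, then $S(t,s)f=0$. The same is true for $S(t,s)^*f$.
\end{enumerate}
\end{proposition}

For (i) and the upper bound in (ii), see \cite{Aronson,Daners}. The lower bound is Aronson's bound \cite{Aronson} for the Dirichlet kernel of $B(x_0,2R)$, which $p$ dominates. Statement (iii) follows from \cite[Theorem 2]{EFV} along a chain of balls.

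The correction \eqref{newobs} multiplies the error by $m_j=1-k_j$, which equals $1$ on $G$. Every schedule therefore defines a unique observer, and for $t_n\le t<t_{n+1}$,
\begin{equation}\label{product}
E(t)=S(t,t_n)\,m_n\,S(t_n,t_{n-1})\cdots m_1\,S(t_1,0).
\end{equation}
We shall use two elementary facts repeatedly. First, if bounded operators $X_n$ converge strongly to $X$ and $Y$ is compact, then $X_nY\to XY$ in norm. Second, suppose that $A$ and $c$ are $T$-periodic and that a $\kappa$-schedule satisfies $\|E(T)\|\le e^{-\lambda T}$. Then its periodic repetition shows that $\Lambda(\kappa)\ge\lambda$.

\subsection{Limits of corrections for the stationary model}

\begin{assumption}\label{A2}
Assumption \ref{A1} holds, and $A$ and $c$ do not depend on time.
\end{assumption}

Let $L$ be the self-adjoint operator of the form
\[
q(f,g)=\int_U(A\nabla f\cdot\nabla g+cfg)\,dx,\qquad f,g\in H^1(U).
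\]
We write $q(f)=q(f,f)$ and $S(t)=e^{-tL}$. The eigenvalues of $L$ are $0\le\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions $\varphi_j$. For a measurable set $W\subset U$ with nonempty interior, put
\[
V_W=\{f\in H^1(U):f=0\text{ a.e. outside }W\},\qquad
\lambda(W)=\min\{q(f):f\in V_W,\ \|f\|=1\}.
\]
Let $S_W(t)$ be the semigroup of the restriction of $q$ to $V_W$, extended by zero on the orthogonal complement of $V_W$ in $L^2(U)$. Its norm is $e^{-\lambda(W)t}$. We set $\lambda_*=\lambda(G)$ and fix a corresponding minimizer $\varphi\ge0$ with $\|\varphi\|=1$. Finally, let
\[
q_*(f,g)=q(f,g)-\lambda_*\langle f,g\rangle,\qquad \nu(f)=-q_*(f,\varphi).
\]

For $0<\kappa\le2$, let $\E_\kappa(T)$ be the set of operators $E(T)$ given by $\kappa$-schedules, and let $\overline\E_\kappa(T)$ be its strong closure. All these operators are contractions. By concatenation, $\overline\E_\kappa(T')\,\overline\E_\kappa(T)\subset\overline\E_\kappa(T+T')$. Since \eqref{product} is strongly continuous in the times $t_j$, coinciding times are allowed in the closure. In particular, $(1-k)\overline\E_\kappa(T)\subset\overline\E_\kappa(T)$ for every gain $0\le k\le\kappa$ vanishing on $G$.

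\begin{proposition}\label{walls}
Let Assumption \ref{A2} hold and let $0<\kappa\le2$.
\begin{enumerate}
\item[(i)] If $W\supset G$ and $T>0$, then $S_W(T)\in\overline\E_\kappa(T)$.
\item[(ii)] $\Lambda(\kappa)\ge\lambda_*$.
\item[(iii)] If $f\in H^1(U)$ and $f\ge0$ a.e. on $G$, then $\nu(f)\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Trotter's formula and the monotone convergence theorem for forms \cite{Simon} give the strong limits
\begin{equation}\label{trotter}
S_W(T)=\lim_{M\to\infty}e^{-T(L+M\one_{U\setminus W})}
=\lim_{M\to\infty}\lim_{n\to\infty}\big(e^{-(TM/n)\one_{U\setminus W}}S(T/n)\big)^n .
\end{equation}
The gains $(1-e^{-TM/n})\one_{U\setminus W}$ vanish on $G$ and lie in $[0,\kappa]$ for large $n$.

(ii) Since $S(1)$ is compact, $S_G(T)S(1)$ is a norm limit of elements of $\E_\kappa(T+1)$. If $\lambda<\lambda_*$ and $T$ is large, its norm is less than $e^{-\lambda(T+1)}$. Periodic repetition gives the claim.

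(iii) Both $\varphi$ and $\nabla\varphi$ vanish a.e. on $\omega$, so $\nu(f)=\nu(f_+)$. By \eqref{trotter} and positivity, $S(t)\varphi\ge S_G(t)\varphi=e^{-\lambda_*t}\varphi$. Hence
\[
q(f_+,\varphi)=\lim_{t\to0}t^{-1}\langle f_+,\varphi-S(t)\varphi\rangle\le\lambda_*\langle f_+,\varphi\rangle,
\]
that is, $\nu(f_+)\ge0$.
\end{proof}

\section{Observation for the seasonal model}\label{sec3}

A pointwise correction cannot compute an integral of the error, but the diffusion can. We use a first correction to weight the error near finitely many points. After a short time, its value at each of these points is a prescribed linear functional of the earlier error. A second correction turns these values into point sources, which cancel the error coming from $G$.

\begin{theorem}\label{two}
Let Assumption \ref{A1} hold and let $T,\delta>0$.
\begin{enumerate}
\item[(i)] There is a schedule with two corrections, whose gains are bounded but unrestricted in sign and size, such that $\|E(T)\|<\delta$.
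\item[(ii)] For every $\kappa>2$, there is a $\kappa$-schedule such that $\|E(T)\|<\delta$.
\item[(iii)] If $A$ and $c$ have a common period in time, and in particular if they do not depend on time, then $\Lambda(\kappa)=\infty$ for every $\kappa>2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $s=T/2$, $S_1=S(s,0)$, $S_2=S(T,s)$ and $\chi=\one_G$. For $x\in\omega$, define $h_x\in L^2(U)$ by $\langle h_x,g\rangle=(S_2^*g)(x)$. By Proposition \ref{facts}(iii), the orthogonal complement of $\{h_x:x\in\omega\}$ is $\ker S_2^*$. These functions therefore span a dense subspace of $\overline{\ran S_2}$.

The compact operator $S_2\chi S_1$ has its left singular vectors in $\overline{\ran S_2}$ and its right singular vectors in $\overline{\ran S_1^*}$. We truncate its singular value expansion and approximate the left vectors. This gives distinct points $x_1,\dots,x_n\in\omega$ and functions $g_i\in\overline{\ran S_1^*}$ such that
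\begin{equation}\label{target}
\Big\|S_2\chi S_1+\sum_{i=1}^n h_{x_i}\langle g_i,\cdot\rangle\Big\|<\delta .
\end{equation}

Choose $R>0$ so that the balls $\overline B(x_i,2R)$ are disjoint and lie in $\omega$. Let $C\ge1$ be a constant for which both bounds of Proposition \ref{facts}(ii) hold for these balls. Set $r=R/(2C)$ and $B_i=B(x_i,r)$. By Proposition \ref{facts}(iii), the orthogonal complement of $S_1^*L^\infty(B_i)$ is $\ker S_1$. We may thus assume in \eqref{target} that $g_i=S_1^*\ell_i$, where $\ell_i$ is bounded and vanishes outside $B_i$.

For small $\tau>0$, write $P_\tau=S(s,s-\tau)$ and let $p_\tau(x,y)$ be its kernel. Define $b_i(y)=\ell_i(y)/p_\tau(x_i,y)$ on $B_i$, and $b_i=0$ elsewhere. We correct at the times $s-\tau$ and $s$, with the multipliers
\[
m_1=\chi+\sum_i b_i,\qquad
m_2=\chi+\sum_i\frac{\one_{B(x_i,\eta)}}{|B(x_i,\eta)|},\qquad 0<\eta<r.
\]
Both equal $1$ on $G$, and $E(T)=S_2m_2P_\tau m_1S(s-\tau,0)$.

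First let $\eta\to0$, with $\tau$ fixed. We have $\langle S_2m_2P_\tau f,g\rangle=\int_U m_2\,(P_\tau f)(S_2^*g)$. For $\|f\|,\|g\|\le1$, the functions $(P_\tau f)(S_2^*g)$ are equicontinuous near the points $x_i$. Hence $S_2m_2P_\tau$ converges in norm to the operator
\[
Q_\tau f=S_2\chi P_\tau f+\sum_i h_{x_i}\,(P_\tau f)(x_i).
\]

Now let $\tau\to0$. By construction, $P_\tau(b_if)(x_i)=\langle\ell_i,f\rangle$. If $x\notin B(x_i,2R)$, then $\dist(x,B_i)\ge R$, and the two Gaussian bounds give
\[
|P_\tau(b_if)(x)|\le C^2\|\ell_i\|\,e^{(Cr^2-R^2/C)/\tau}\|f\|
=C^2\|\ell_i\|\,e^{-3R^2/(4C\tau)}\|f\|.
\]
This applies to every $x\in G$, and to $x=x_j$ for $j\ne i$. The upper bound also gives
\[
|P_\tau(\chi f)(x_i)|\le C|U|^{1/2}\tau^{-3/2}e^{-4R^2/(C\tau)}\|f\|.
\]
It follows that
\[
Q_\tau m_1=S_2\chi P_\tau\chi+\sum_i h_{x_i}\langle\ell_i,\cdot\rangle+o(1)
\]
in operator norm. Moreover, $\chi P_\tau\chi\to\chi$ strongly, and $S(s-\tau,0)=S(s-\tau,T/4)S(T/4,0)$ has a fixed compact right factor. Therefore $Q_\tau m_1S(s-\tau,0)$ converges in norm to the operator in \eqref{target}. Taking first $\tau$ and then $\eta$ small proves (i).

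(ii) Let $m$ be one of $m_1,m_2$. We can write
\[
m=m'\,(1-\kappa\one_\omega)^N,\qquad m'=\chi+(1-\kappa)^{-N}m\one_\omega.
\]
Since $\kappa>2$, we have $|m'|\le1$ for large $N$. Then $m$ is the product of $N$ corrections with gain $\kappa\one_\omega$ and one correction with gain $1-m'\in[0,2]$. Perform these corrections at distinct times, and let the times tend to that of $m$. The products \eqref{product} converge strongly. They converge in norm because of the compact factor $S(T/4,0)$, so (ii) follows from (i).

(iii) Apply (ii) with $T$ a period and $\delta=e^{-\lambda T}$, and repeat the schedule.
\end{proof}

The same norm continuity allows the times in (ii) to be placed on the grid $(T/n)\mathbb N$ for all large $n$. The observer can thus be run with a constant time step.

\section{Observation for the stationary model}\label{sec4}

Assumption \ref{A2} is in force in this section. We study the gains $\kappa\le2$, for which no correction increases the modulus of the error. Two geometric settings will appear.
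\begin{itemize}
\item The patch is \emph{regular} if $\Gamma=U\cap\partial\omega$ is a compact $C^2$ surface, $\omega$ lies locally on one side of $\Gamma$, and $G^\circ=U\setminus\overline\omega$ is connected.
\item A \emph{homogeneous cylinder} is given by $U=(0,1)\times\Sigma$, $\omega=(0,\ell)\times\Sigma$ and $A=\mu I$. Here $\Sigma$ is a bounded planar Lipschitz domain, $0<\ell<1$, and $\mu>0$ and $c\ge0$ are constants.
\end{itemize}
In the cylinder, $\lambda_*=c+\mu\pi^2/(4(1-\ell)^2)$, and $\varphi$ is a multiple of $\sin\big(\pi(x_1-\ell)_+/(2-2\ell)\big)$.

\subsection{Lower bounds for the estimation error}\label{sec41}

We begin with the observer of \cite{source}.

\begin{proposition}\label{oldbound}
Let $K_1$ and $K_2$ vanish outside $\R_+\times\omega$. Every weak solution of \eqref{oldobs} with $\widehat\theta(0)\ge\theta(0)$ satisfies
\[
\|\widehat\theta(t)-\theta(t)\|\ge e^{-\lambda_*t}\langle\widehat\theta(0)-\theta(0),\varphi\rangle,\qquad t\ge0.
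\]
\end{proposition}

\begin{proof}
The function $d=\widehat\theta-\theta$ solves $\partial_td+Ld=F$, where $F=K_1\Phi_1+K_2\Phi_2$. We have $F\ge0$ on $\{d<0\}$, because $\Phi_1\ge0$ and $\overline\gamma$ increases with $\theta$. Thus $\frac12(\|d_-\|^2)'=-q(d_-)-\langle F,d_-\rangle\le0$, and $d\ge0$. Since $F\varphi=0$, Proposition \ref{walls}(iii) gives $(e^{\lambda_*t}\langle d,\varphi\rangle)'=e^{\lambda_*t}\nu(d)\ge0$.
\end{proof}

For $\kappa>1$ the corrections can change the sign of the error, so this comparison argument is no longer available. The bound nevertheless persists in cases (ii)--(iv) below.

\begin{theorem}\label{lower}
Under Assumption \ref{A2}, suppose that one of the following conditions holds.
\begin{enumerate}
\item[(i)] $\kappa\le1$.
\item[(ii)] $\kappa\le2$ and $2\lambda_*\le\lambda_1+\lambda_2$. This inequality holds whenever the diameter of $\omega$ is less than a positive constant depending only on $U$, $A$ and $c$.
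\item[(iii)] $\kappa\le2$, and the system is a homogeneous cylinder with $\ell\le1/2$.
\item[(iv)] The patch is regular, $\lambda(\omega)>\lambda_*$, and $\kappa\le1+\epsilon_0$, where $\epsilon_0>0$ depends only on $U$, $\omega$, $A$ and $c$.
\end{enumerate}
Then every $\kappa$-schedule satisfies $\|E(t)\|\ge e^{-\lambda_*t}$ for all $t\ge0$, and $\Lambda(\kappa)=\lambda_*$.
\end{theorem}

\begin{proof}
By Proposition \ref{walls}(ii), only the bound on $E(t)$ has to be proved. Set
\[
z(t)=e^{\lambda_*t}E(t)\varphi,\qquad a=\langle z,\varphi\rangle,\qquad f=z-a\varphi .
\]
It suffices to show that $a^2\ge1$ at all times. We have $a(0)=1$ and $f(0)=0$. The corrections do not change $a$, because $\varphi$ vanishes on $\omega$. Between corrections, $\langle z',g\rangle=-q_*(z,g)$ for $g\in H^1(U)$. Taking $g=\varphi$ and $g=f$, and using $\nu(\varphi)=0$, we obtain
\begin{equation}\label{af}
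a'=\nu(z)=\nu(f),\qquad \tfrac12(\|f\|^2)'=aa'-q_*(f).
\end{equation}

\medskip\noindent
(i) The multipliers are nonnegative, so $z\ge0$. Hence $a'\ge0$ by Proposition \ref{walls}(iii).

\medskip\noindent
(ii) If $g\in H^1(U)$ is a unit vector orthogonal to $\varphi$, the variational principle for sums of eigenvalues gives $q(g)+q(\varphi)\ge\lambda_1+\lambda_2\ge2\lambda_*$. Thus $q_*(f)\ge0$, and by \eqref{af} the quantity $a^2-\|f\|^2$ is nondecreasing between corrections. It equals $2a^2-\|z\|^2$, so it does not decrease at a correction either. Hence $a^2\ge1$.

For the statement on the diameter, let $\omega\subset B(x_0,r)$. Take a Lipschitz function $0\le\xi\le1$ which vanishes on this ball, equals $1$ outside $B(x_0,2r)$, and satisfies $|\nabla\xi|\le1/r$. Then $\xi\varphi_1\in V_G$ and $\int|\nabla\xi|^2\le Cr$. The function $\varphi_1$ is bounded, by Proposition \ref{facts}(ii). So $\xi\varphi_1\to\varphi_1$ in $H^1(U)$ as $r\to0$, uniformly in $x_0$. Therefore $\lambda_*\to\lambda_1<\lambda_2$.

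\medskip\noindent
(iii) Extend $z$ evenly in $x_1$ to $(\R/2\mathbb Z)\times\Sigma$. Let $\sigma$ be the reflection $x_1\mapsto2\ell-x_1$, and let $H=(\ell,\ell+1)\times\Sigma$. We claim that, at all times,
\begin{equation}\label{mirror}
z\ge|z\circ\sigma|\quad\text{on }H .
\end{equation}
Initially $z$ is a nonnegative nondecreasing function of $\dist(x_1,2\mathbb Z)$. On $H$ the reflection does not increase this distance, so \eqref{mirror} holds at $t=0$.

The corrections act on $(-\ell,\ell)\times\Sigma$, which is disjoint from $H$ because $\ell\le1/2$. They do not increase $|z|$, so they preserve \eqref{mirror}. The inequality \eqref{mirror} also means that $z+z\circ\sigma\ge0$ everywhere and that $z-z\circ\sigma\ge0$ on $H$. Between corrections, both functions solve the same parabolic equation as $z$, and the second vanishes at $x_1=\ell$ and $x_1=\ell+1$. The maximum principle preserves the two inequalities, which proves the claim. In particular $z\ge0$ on $G$, and $a'\ge0$ by Proposition \ref{walls}(iii).

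\medskip\noindent
(iv) Write $\kappa=1+\epsilon$ with $0<\epsilon\le1$, so that the multipliers take values in $[-\epsilon,1]$. All constants below are independent of $\epsilon$ and of the schedule.

\smallskip\noindent\emph{Step 1: two coercivity estimates.}
Since $G^\circ$ is connected, $\lambda_*$ is a simple eigenvalue on $V_G$, and $\varphi>0$ in $G^\circ$. By boundary regularity, Green's formula and Hopf's lemma, $\nu(g)$ is the integral of the trace of $g$ on $\Gamma$ against a continuous positive density. In particular, $2|\nu(g)|\le C_0\|g\|_{H^1}$.

We claim that there are $b,B>0$ and a nonempty compact set $Z\subset G^\circ$ such that, for $g\in H^1(U)$,
\begin{align}
q_*(g)+B\|g\|\,\nu(|g|)&\ge b\|g\|^2&&\text{if }g\perp\varphi,\label{co1}\\
q_*(g)&\ge b\|g\|_{H^1}^2&&\text{if }g=0\text{ on }Z.\label{co2}
\end{align}
The functions with zero trace on $\Gamma$ form the sum $V_G\oplus V_\omega$, which is orthogonal both in $L^2$ and for $q$. As $\lambda_*$ is simple and $\lambda(\omega)>\lambda_*$, there is $b_0>0$ such that
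\begin{equation}\label{gap}
q_*(g)\ge2b_0\|g\|^2\quad\text{if }g\perp\varphi\text{ and }g|_\Gamma=0.
\end{equation}
Suppose that \eqref{co1} with $b=b_0$ fails for every $B$. Then there are unit vectors $g_n\perp\varphi$ with $q_*(g_n)+n\nu(|g_n|)<b_0$. They are bounded in $H^1$, and $\nu(|g_n|)\to0$. A weak limit point has norm $1$ and zero trace, and contradicts \eqref{gap}.

Next let $Z_n$ be a compact exhaustion of $G^\circ$. If there were unit vectors $g_n$ vanishing on $Z_n$ with $q_*(g_n)<b_0$, a weak limit point would lie in $V_\omega$ and again contradict \eqref{gap}. So for some $Z=Z_n$ we have $q_*(g)\ge b_0\|g\|^2$ whenever $g=0$ on $Z$. Together with the ellipticity of $A$, this gives \eqref{co2} for some $b\le b_0$.

\smallskip\noindent\emph{Step 2: a monotone quantity.}
Put $z(t)=\varphi$ for $t<0$. Then $z$ is a weak solution of
\begin{equation}\label{free}
\partial_tz=\dv(A\nabla z)+(\lambda_*-c)z
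\end{equation}
in $\R\times G^\circ$, and so it is continuous there. Let $t_*\in(0,\infty]$ be the first time at which $z$ has a zero in $Z$. Up to that time, \eqref{co2} applies to $z_-$. Set
\[
M=(2BC_0/b)^2,\qquad N^2=\|f\|^2+M\|z_-\|^2,\qquad \widetilde N^2=\|f\|^2+M\|z_-\|_{H^1}^2,
\]
and assume that $(1+M)\epsilon^2\le1$. Since $N^2=\|z_+\|^2+(1+M)\|z_-\|^2-a^2$, the corrections do not increase $N$.

Between corrections, $\frac12(\|z_\pm\|^2)'=-q_*(z_\pm)$. Since $f=z$ on $\Gamma$, we also have
\[
0\le\nu(|f|)=a'+2\nu(z_-)\le a'+C_0M^{-1/2}\widetilde N.
\]
Let $\beta\in\{B,2B\}$. From \eqref{af}, \eqref{co1}, \eqref{co2} and the choice of $M$, we obtain for $t<t_*$
\begin{equation}\label{ode}
\tfrac12(N^2)'\le aa'+\beta N\nu(|f|)-b\widetilde N^2\le(a+\beta N)a'.
\end{equation}

To integrate this inequality, let $r=r_\beta>1$ solve $r-1/r=\beta$, and let $p=r^2/(1+r^2)$. In the region $0\le N<ra$, define
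\[
F_\beta=(a-N/r)^p(a+rN)^{1-p}.
\]
The weighted inequality of arithmetic and geometric means gives $F_\beta\le a$. A direct computation gives
\[
d\log F_\beta=\frac{(a+\beta N)\,da-\frac12\,d(N^2)}{(a-N/r)(a+rN)} .
\]
Thus $F_\beta$ is a $C^1$ function of $(a,N^2)$ which decreases with $N$. By \eqref{ode}, it is nondecreasing in time, corrections included, as long as $N<ra$. It starts at $1$ and vanishes on the boundary $N=ra$, so this boundary is never reached. Up to time $t_*$ we therefore have
\begin{equation}\label{cone}
a\ge1,\qquad N<r_Ba .
\end{equation}

Since $r_B<r_{2B}$, it follows that $(1-r_B/r_{2B})\,a\le F_{2B}\le a$. Also $\|z\|^2\le(1+r_B^2)a^2$. The monotonicity of $F_{2B}$ now yields
\begin{equation}\label{quasi}
\|z(s)\|\le C_1a(t)\qquad\text{for all finite }s\le t\le t_* .
\end{equation}
In view of \eqref{cone}, it remains to prove that $t_*=\infty$ when $\epsilon$ is small.

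\smallskip\noindent\emph{Step 3: the negative part stays small.}
The quantity $J=\|z_-\|^2+\epsilon^2\|z_+\|^2$ does not increase at a correction. By \eqref{co2}, between corrections and before $t_*$,
\[
J'\le-2bJ+2(b+\lambda_*)\epsilon^2\|z\|^2.
\]
As $J(0)=\epsilon^2$, Gronwall's lemma and \eqref{quasi} give
\begin{equation}\label{neg}
\|z_-(s)\|\le C_2\,\epsilon\,a(t)\qquad\text{for all finite }s\le t\le t_* .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
Suppose that $t_*<\infty$ for a sequence of schedules with $\epsilon\to0$. Consider the functions $y(s)=z(t_*+s)/a(t_*)$ for $-1\le s\le0$. By \eqref{quasi} and \eqref{neg}, they satisfy $\|y(s)\|\le C_1$ and $\|y_-(s)\|\le C_2\epsilon$. Since $e^{-\lambda_*t}\|z(t)\|$ is nonincreasing, \eqref{quasi} also gives
\[
a(t_*)\le e^{\lambda_*}\|z(t_*+s)\|\le C_1e^{\lambda_*}a(t_*+s).
\]
Hence $\langle y(s),\varphi\rangle\ge C_1^{-1}e^{-\lambda_*}$.

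By the interior H\"older estimate, a subsequence converges locally uniformly on $(-1,0]\times G^\circ$ to a nonnegative solution of \eqref{free}. For each $s$ the convergence is also weak in $L^2(G)$, so the limit is nonzero at every time. But the limit vanishes at some point of $\{0\}\times Z$. As $G^\circ$ is connected, this contradicts Harnack's inequality.
\end{proof}

The proof of (ii) uses only two properties of a correction: it leaves the error unchanged on $G$, and it does not increase the norm. On a small patch, the bound therefore also holds for nonlocal or nonlinear corrections with these two properties.

\subsection{Theoretical design of observers for large patches}\label{sec42}

When $\kappa\le2$, the amplification used in Theorem \ref{two} is impossible. A large patch offers a substitute. We can isolate inside it a part of the error that decays more slowly than the error in $G$. After a long wait, a small signed multiple of that part is enough to cancel the slow modes.

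\begin{theorem}\label{large}
Under Assumption \ref{A2}, suppose that one of the following conditions holds.
\begin{enumerate}
\item[(i)] There is a nonempty open set $D\subset\omega$ with $\dist(D,G)>0$ and $\lambda(D)<\lambda_*$.
\item[(ii)] The patch is regular and $\lambda(\omega)<\lambda_*$.
\end{enumerate}
Then $\Lambda(\kappa)=\infty$ for every $\kappa>1$.
\end{theorem}

\begin{proof}
For a regular patch, the functions of $V_\omega$ that vanish near $G$ are dense in $V_\omega$. So (ii) implies (i), with $D=\{x\in\omega:\dist(x,G)>\eta\}$ for small $\eta$. We assume (i), and we may take $\kappa=1+\epsilon\le2$. Let $\Pi_n$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_n$. Since $\dist(D,G)>0$, we have $V_{G\cup D}=V_G\oplus V_D$ and $S_{G\cup D}=S_G+S_D$.

\smallskip\noindent\emph{Step 1: for every $g\in L^2(U)$ and every $n$, there are $T$ and $X\in\overline\E_\kappa(T)$ with $\Pi_nXg=0$.}

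Let $g\ne0$, so that $g_1=S(1)g\ne0$. Every eigenfunction of $q$ on $V_D$ is continuous in $D$, and hence nonzero on some open subset of $D$. Let $\psi\ge0$ be one with eigenvalue $\lambda(D)$. By Proposition \ref{facts}(iii), $g_1\psi\not\equiv0$. Let $m_0$ be the multiplier which erases either the positive or the negative part of $g_1$ on $D$. Its gain takes only the values $0$ and $1$. For one of these two choices, $g_2=m_0g_1$ satisfies $\langle g_2,\psi\rangle\ne0$. As $t\to\infty$, the functions
\[
\psi_t=e^{\lambda(D)t}S_D(t)g_2
\]
therefore converge in $L^2$ to an eigenfunction $\psi_\infty\ne0$.

The map $m\mapsto\Pi_n(m\psi_\infty)$ sends $L^\infty(D)$ onto $\ran\Pi_n$. Indeed, a function in $\ran\Pi_n$ orthogonal to its range vanishes on an open set. Such a function lies in $\ran S(1)$, so it is zero by Proposition \ref{facts}(iii). Restrict the map to an $n$-dimensional subspace on which it is bijective. For large $t$ it remains bijective when $\psi_\infty$ is replaced by $\psi_t$, with a uniformly bounded inverse. Hence there is $m_t\in L^\infty(D)$ such that
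\[
\Pi_n\big(m_tS_D(t)g_2\big)=-\Pi_nS_G(t)g_2,\qquad
\|m_t\|_{L^\infty(D)}\le Ce^{(\lambda(D)-\lambda_*)t}.
\]
Take $t$ so large that $|m_t|\le\epsilon$ on $D$, and extend $m_t$ by $1$ outside $D$. Its gain lies in $[0,\kappa]$. By Proposition \ref{walls}(i), the operator $X=m_tS_{G\cup D}(t)m_0S(1)$ belongs to $\overline\E_\kappa(t+1)$, and $\Pi_nXg=0$.

\smallskip\noindent\emph{Step 2: for every $\lambda>0$ there is $C_\lambda$ such that, for all $g$ and all $T>0$,}
\begin{equation}\label{single}
\|Xg\|\le C_\lambda e^{-\lambda T}\|g\|\quad\text{for some }X\in\E_\kappa(T).
\end{equation}

Choose $n$ with $\lambda_{n+1}>\lambda$. Apply Step 1, and then let the error evolve freely for a long time. This gives, for each $g$, a time $T_g$ and an operator $X_g\in\overline\E_\kappa(T_g)$ with $\|X_gg\|<e^{-\lambda(T_g+1)}$. Because the inequality is strict, we may take $X_g\in\E_\kappa(T_g)$, and the same operator works in a neighbourhood of $g$.

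Finitely many such neighbourhoods cover the image of the unit ball under $S(1)$. So there is $T_0$ with the following property: every $g$ admits $T'\in[1,T_0]$ and $X\in\E_\kappa(T')$ with $\|Xg\|\le e^{-\lambda T'}\|g\|$. Use this repeatedly until less than $T_0$ of the time $T$ remains, and finish without corrections. We obtain \eqref{single} with $C_\lambda=e^{\lambda T_0}$.

\smallskip\noindent\emph{Step 3: one schedule for all initial errors.}

Fix $n\ge1$ and take $\lambda=n\lambda_{n+1}$. For $j=1,\dots,n$ in turn, choose $X_j\in\E_\kappa(T)$ by applying \eqref{single} to the vector $X_{j-1}\cdots X_1\varphi_j$. All these operators are contractions, so $X=X_n\cdots X_1$ satisfies $\|X\varphi_j\|\le C_\lambda e^{-\lambda T}$ for every $j\le n$. Consequently,
\[
\|XS(nT)\|\le\|X\Pi_n\|+\|S(nT)(I-\Pi_n)\|\le(\sqrt n\,C_\lambda+1)\,e^{-n\lambda_{n+1}T}.
\]
The operator $XS(nT)$ belongs to $\E_\kappa(2nT)$. Repeating it periodically and letting $T\to\infty$, we find that $\Lambda(\kappa)\ge\lambda_{n+1}/2$. Since $n$ is arbitrary, $\Lambda(\kappa)=\infty$.
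\end{proof}

These observers reach any exponential rate, and the $L^2$ norm of their error never increases.

\subsection{Exact evaluation of the observers}\label{sec43}

\subsubsection{A homogeneous cylinder}

If $\ell>1/2$, choose $\ell'\in(1-\ell,\ell)$ and $D=(0,\ell')\times\Sigma$. Then $\lambda(D)=c+\mu\pi^2/(4\ell'^2)<\lambda_*$, so Theorem \ref{large}(i) applies. Together with Theorem \ref{two}(iii) and Theorem \ref{lower}(i),(iii), this determines the best rate in every case, including the boundary cases $\kappa=1$, $\kappa=2$ and $\ell=1/2$. The result is given in Table \ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|c|}\hline
&$0<\kappa\le1$&$1<\kappa\le2$&$\kappa>2$\\\hline
$0<\ell\le\frac12$&$c+\dfrac{\mu\pi^2}{4(1-\ell)^2}$&$c+\dfrac{\mu\pi^2}{4(1-\ell)^2}$&$\infty$\\\hline
$\frac12<\ell<1$&$c+\dfrac{\mu\pi^2}{4(1-\ell)^2}$&$\infty$&$\infty$\\\hline
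\end{tabular}
\caption{The best rate $\Lambda(\kappa)$ in a homogeneous cylinder.}\label{tab}
\end{table}

Without corrections the rate is $c$. Take the value $\mu=10^{-2}$ used in \cite{source}, and observe at most half of the cylinder. Then neither \eqref{oldobs} nor any $2$-schedule can improve this rate by more than $\pi^2/100$.

\subsubsection{A spherical berry observed near its surface}

Let $U$ be the unit ball, let $A=\mu I$ and $c$ be constant, and let $\omega=\{R<|x|<1\}$ with $0<R<1$. This patch is regular. Let $s_0\approx4.493$ be the first positive root of $\tan s=s$. The function $\sin(s_0|x|)/|x|$ is a Neumann eigenfunction, and it changes sign only on the sphere of radius $R_0=\pi/s_0\approx0.699$. So $\lambda(\omega)=\lambda_*$ when $R=R_0$.

Now $\lambda_*=c+\mu\pi^2/R^2$ decreases strictly with $R$, while $\lambda(\omega)$ is nondecreasing. Theorems \ref{two}, \ref{lower} and \ref{large} give
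\[
\kappa_c=1\quad\text{if }R<R_0,\qquad\qquad 1<\kappa_c\le2\quad\text{if }R>R_0 .
\]

\section{Conclusion and prospects}\label{sec5}

For stationary coefficients and data on a patch, the rate of the observer of \cite{source} is at most $\lambda_*$. Pointwise corrections can remove this limit entirely, provided that they overshoot the measurement. Any gain bound above $2$ is enough on every patch, and the value $2$ cannot be lowered on small patches. For a regular patch with $\lambda(\omega)\ne\lambda_*$, an arbitrarily small overshoot is enough exactly when $\lambda(\omega)<\lambda_*$.

We have not determined $\kappa_c$ for every patch. In particular, we do not know whether it can lie strictly between $1$ and $2$, or what happens for a general patch with $\lambda(\omega)=\lambda_*$. Our fast observers assume known coefficients and exact data, and their estimates may leave $[0,1]$. We give no bound on the number of corrections or on the constant in front of the exponential. Such bounds would be needed to compare them with the filtering approach of \cite{filter} in the presence of noise.

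\end{document}
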